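# The Performance Gap and the Price of Data-Dependent Instance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer and multitask learning algorithms usually choose their instance weights after seeing the data, whereas their stability guarantees assume weights fixed in advance. We determine what this choice costs, and show that the answer is governed by the sign of the *performance gap* of Wang et al. Suppose that replacing an example of weight $\gamma$ changes a learner's loss by at most $\beta\gamma$, and that its performance gap is never below $-\varepsilon$. Let the weights of $N$ examples, $n$ of them from the target, be chosen arbitrarily subject to a cap $\kappa/N$. Beyond ordinary sampling error, the generalization error is then at most a constant times
$$\sqrt{\beta\varepsilon}+\beta\sqrt{\frac{\log n\,\log(2\kappa)}{n}}.$$
Both terms are optimal over a wide range of parameters, including both logarithms. The bound needs no convexity or capacity assumption, and the learner need not minimize any objective. We also show that a gap dominated by squared total variation implies the required stability up to a logarithm. Thus a condition on the gap alone makes every reweighting scheme safe.

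## 1. Introduction

Reweighting the training data is a standard way of moving knowledge between tasks. Wang et al. (2019, 2023) analyze it with two notions. *Weight-dependent uniform stability* bounds the influence of an example in proportion to its weight. The *performance gap* measures the total loss incurred when two weighted samples exchange the models trained on them. Their instance weighting bound is proved for fixed weights, but their algorithms, gapBoost and gapMTNN, compute the weights from the labeled sample. With one weight per example, there are more tunable parameters than target examples. The combined procedure need not be stable, and a union bound over the weights is vacuous.

This leads to the question studied here: *when does a stable learner still generalize if its weights are chosen arbitrarily after seeing the data, and at what rate?* The answer lies in an unexamined property of the gap. The regularizer cancels from its definition, so the gap makes sense for any learner. It can then be negative, meaning that two samples jointly benefit from exchanging their models. We prove that the worst-case cost of choosing the weights is determined by how negative the gap can be.

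If the gap is unrestricted, a stable learner can overfit by a constant, even when no weight exceeds $8/N$. If the gap is nonnegative, all weightings generalize simultaneously. With equally many source and target examples, the exact worst-case cost is then $\beta\log n/\sqrt n$ without a cap, and $\beta\sqrt{\log n/n}$ with the cap $8/N$.

The analysis has three ingredients. First, a nearly nonnegative gap forces the learner to behave almost identically on a weighted sample and on a small resample of it. Second, an entropy identity shows that resamples of all sizes share one information budget of order $\log\kappa$. Third, a new regularizer shows that this budget can be spent on logarithmically many scales without losing stability.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 applies them to weight selection and boosting, and Section 6 concludes. The proofs are in Appendix A.

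## 2. Related Work

### 2.1 Transfer learning

Stability bounds go back to Bousquet and Elisseeff (2002). After improvements by Feldman and Vondrák (2019) and Bousquet et al. (2020), their optimal form was established by Nguyen-Cung and Nguyen (2026a,b) and Dewasurendra (2026). These results require the whole procedure, including the choice of weights, to be stable. For AdaBoost, Kutin and Niyogi (2001) track stability through the rounds, and their bound deteriorates with the number of rounds.

Awasthi et al. (2023) give adaptation bounds that are uniform over the weights. They pay the Rademacher complexity of the entire hypothesis class and the $\ell_1$ distance to a reference weighting. Brock and Nagler (2026) obtain weight-uniform bounds by discretizing the weight and hypothesis classes.

### 2.2 Multitask learning

Mansour et al. (2021) select a mixture of $K$ sources using $n$ target examples, at a cost of $\widetilde O(\sqrt{K/n})$. They show that polynomial dependence on $K$ is necessary in general. Wegel et al. (2026) give bounds that adapt to the Pareto front of the sources.

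These approaches restrict the hypothesis class, the complexity of the candidate family, or the rule that chooses the weights. We restrict only the base learner.

Several of our tools have precedents:

- The perturbation in Lemma 6 is a form of the trick of Minty (1962).
- Approximation by resampling is Maurey's method (Pisier, 1981), used for boosting by Schapire et al. (1998). For strongly convex minimization, Lemma 6 follows from Shalev-Shwartz et al. (2010), up to constants.
- Chaining with mutual information is due to Asadi et al. (2018), and its randomized form to Zhou et al. (2022). The quantity $I_m$ below is the predictive information of Bialek et al. (2001).
- Our symmetrization is the usual one for data-dependent classes (see Foster et al., 2019), and the target losses in our lower bounds follow Feldman (2016).

## 3. Preliminaries

### 3.1 Problem Settings

Let $\mathcal Z$ be an example space, $\mathcal H$ an arbitrary set, and $\ell:\mathcal H\times\mathcal Z\to[0,B]$ a loss. Write $\mathcal L_\mu(h)=\int\ell(h,z)\,d\mu(z)$. We identify a weighted sample with the finitely supported probability measure $\sum_i\gamma_i\delta_{z_i}$. A *learner* maps each such measure $\mu$ to a hypothesis $h_\mu$, with a loss that is measurable in the training and test examples. Randomized learners are covered by taking $\ell$ to be their expected loss.

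The training set consists of a source sample of size $N_{\mathcal S}$ and an independent target sample $S_{\mathcal T}$ of $n\ge2$ i.i.d. draws from $\mathcal D_{\mathcal T}$. Put $N=N_{\mathcal S}+n$. For $1\le\kappa\le N$, let $W_\kappa$ be the set of probability vectors $\Gamma\in\mathbb R^N$ with $\|\Gamma\|_\infty\le\kappa/N$. The choice $\kappa=N$ imposes no cap. Writing $h_\Gamma$ for the hypothesis trained with weights $\Gamma$, we study
$$\mathcal E_\kappa=\sup_{\Gamma\in W_\kappa}\big|\mathcal L_{\mathcal D_{\mathcal T}}(h_\Gamma)-\mathcal L_{S_{\mathcal T}}(h_\Gamma)\big| .$$
Here $\mathcal L_{S_{\mathcal T}}$ is the unweighted empirical loss. The weighted loss would be biased even for a constant learner, because the weights could favor examples of low loss.

Throughout, $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, logarithms are natural unless marked, and $c,C>0$ are universal constants that may change between lines.

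### 3.2 Definitions

**Definition 1 (Weight-dependent stability).** For $\beta>0$, a learner is *$\beta$-stable* if $|\ell(h_\mu,z)-\ell(h_\nu,z)|\le\beta\,\mathrm{TV}(\mu,\nu)$ for all $\mu,\nu,z$.

This is equivalent to requiring, for every weighted sample, that replacing example $i$ changes the loss by at most $\beta\gamma_i$, as in Wang et al. (2023). Indeed, $\mu$ and $\nu$ can be written with common weights so that the examples on which they differ have total weight $\mathrm{TV}(\mu,\nu)$.

**Definition 2 (Performance gap and deficit).** The performance gap of a learner between $\mu$ and $\nu$ is
$$\nabla(\mu,\nu)=\mathcal L_\mu(h_\nu)-\mathcal L_\mu(h_\mu)+\mathcal L_\nu(h_\mu)-\mathcal L_\nu(h_\nu).$$
The learner has *deficit at most* $\varepsilon\ge0$ if $\nabla(\mu,\nu)\ge-\varepsilon$ for all $\mu,\nu$.

**Remark 3.** This is the instance transfer gap of Wang et al., with each sample normalized to total weight one. Its nonnegativity is called weak monotonicity in mechanism design (Saks and Yu, 2005). Any learner that minimizes $\mathcal L_\mu+\mathcal R$ to within $\varepsilon/2$, for a fixed and possibly nonconvex $\mathcal R$, has deficit at most $\varepsilon$. Minimization is not necessary. If the loss is convex and $-F(h_\mu)\in\partial\mathcal L_\mu(h_\mu)$ for a monotone operator $F$, then $\nabla(\mu,\nu)\ge\langle F(h_\mu)-F(h_\nu),h_\mu-h_\nu\rangle\ge0$.

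## 4. Main Results

### 4.1 Transfer Learning

#### 4.1.1 Data-Dependent Instance Weights

Define
$$\mathfrak r(n,\kappa)=\sqrt{\beta\varepsilon}+\beta\sqrt{\frac{\log n\,\log(2\kappa)}{n}} .$$

**Theorem 4.** *Let the learner be $\beta$-stable with deficit at most $\varepsilon$. Fix any source sample and any $\delta\in(0,1)$. With probability at least $1-\delta$ over the target sample,*
$$\mathcal E_\kappa\le C\,\mathfrak r(n,\kappa)+B\sqrt{\frac{2\log(2/\delta)}{n}} .$$

**Remark 5.** The target examples may be used for training, for choosing the weights, and for evaluation, all at once. For the regularized linear predictors of Wang et al., a norm bound already gives uniform convergence without logarithms. Theorem 4 concerns general base learners, for which uniform convergence over $\mathcal H$ may fail.

The gap enters through the next lemma. For $z,z'\in\mathcal Z$, write $\varphi_{z,z'}(\mu)=\ell(h_\mu,z)-\ell(h_\mu,z')$.

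**Lemma 6.** *Under the assumptions of Theorem 4, let $\mu_m$ be the empirical measure of $m$ independent draws from $\mu$. If $m\varepsilon\le\beta$, then for all $z,z'$,*
$$\mathbb E\big(\varphi_{z,z'}(\mu_m)-\varphi_{z,z'}(\mu)\big)^2\le 37\beta^2/m .$$

**Remark 7.** Stability controls the variance in Lemma 6. It does not make the bias small, since $\mathrm{TV}(\mu,\mu_m)$ can be almost one. The bias is controlled by the lower bound on the gap.

#### 4.1.2 Lower Bounds

**Theorem 8.** *Let $n$ exceed a universal constant, and suppose that $N_{\mathcal S}\ge n$, $8\le\kappa\le\min\{N,\exp(n^{1/4})\}$ and $0\le\varepsilon\le\beta$. Each of the following holds for some learning problem with i.i.d. source and target samples.*

*(a) A $\beta$-stable learner with deficit at most $\varepsilon$ and loss in $[0,\sqrt{\beta\varepsilon}]$ satisfies $\mathbb E\,\mathcal E_\kappa\ge c\sqrt{\beta\varepsilon}$.*

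*(b) A $\beta$-stable learner with nonnegative gap and loss in $[0,\beta n^{-1/4}]$ satisfies*
$$\mathbb E\,\mathcal E_\kappa\ge c\,\beta\sqrt{\frac{\log n\,\log\kappa}{n}} .$$
*This learner exactly minimizes a convex regularized empirical loss.*

A constant learner with a Bernoulli loss has error of order $B/\sqrt n$. Together with Theorems 4 and 8, this gives the exact rate.

**Corollary 9.** *In the range of Theorem 8, let $B\ge\max\{\sqrt{\beta\varepsilon},\beta n^{-1/4}\}$. The supremum of $\mathbb E\,\mathcal E_\kappa$ over all problems and all $\beta$-stable learners with deficit at most $\varepsilon$ is, up to universal constants,*
$$\sqrt{\beta\varepsilon}+\beta\sqrt{\frac{\log n\,\log\kappa}{n}}+\frac{B}{\sqrt n}.$$

**Remark 10.** Taking $\varepsilon=\beta$ shows that stability and a cap of $8/N$ do not prevent constant overfitting. When the gap is nonnegative, the cap matters only inside a logarithm. In particular, the cap $n^{-1/2}$ recommended for gapBoost corresponds to $\kappa\ge\sqrt N$, and has the same worst-case rate as no cap. Both lower bounds give the target examples weight zero, so they also apply when the target sample is used only for validation.

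#### 4.1.3 Stability from the Gap

Every $\beta$-stable learner satisfies $|\nabla|\le2\beta\,\mathrm{TV}^2$. The converse holds for loss differences, up to a logarithm.

**Lemma 11.** *Suppose that $|\nabla(\mu,\nu)|\le\beta\,\mathrm{TV}(\mu,\nu)^2$ for all $\mu,\nu$. If $t=\mathrm{TV}(\mu,\nu)>0$, then for all $z,z'$,*
$$|\varphi_{z,z'}(\mu)-\varphi_{z,z'}(\nu)|\le t\,\big(8B+24\beta\log_2(1/t)\big).$$

**Corollary 12.** *Assume only that $0\le\nabla(\mu,\nu)\le\beta\,\mathrm{TV}(\mu,\nu)^2$ for all $\mu,\nu$. With probability at least $1-\delta$,*
$$\mathcal E_\kappa\le C(B+\beta\log n)\sqrt{\frac{\log n\,\log(2\kappa)}{n}}+B\sqrt{\frac{2\log(2/\delta)}{n}} .$$

**Remark 13.** Lemma 11 is a dimension-free analogue, on the simplex, of the classical fact that vector fields with bounded strain are log-Lipschitz (see Reimann, 1976). Its logarithm is necessary. On a three-point space, view the simplex as a triangle centered at the origin and let the centered loss vector at $x$ be $x^\perp\log(1/\|x\|_2)$. The symmetric part of its derivative is bounded, so $|\nabla|\le C\,\mathrm{TV}^2$, but the field is not Lipschitz.

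### 4.2 Multitask Learning

Consider $K$ tasks with independent samples $S_1,\dots,S_K$, each of size $n$. For a probability vector $\Gamma$ over the tasks, let $h_\Gamma$ be trained on the corresponding mixture of samples.

**Corollary 14.** *Let the learner be $\beta$-stable with deficit at most $\varepsilon$. With probability at least $1-\delta$, every task $j$ and every $\Gamma$ satisfy*
$$\big|\mathcal L_{\mathcal D_j}(h_\Gamma)-\mathcal L_{S_j}(h_\Gamma)\big|\le C\,\mathfrak r(n,K)+B\sqrt{\frac{2\log(2K/\delta)}{n}} .$$

For a stable learner with nonnegative gap, all $K^2$ task relation coefficients can therefore be fitted to the training data at a cost logarithmic in $K$.

## 5. Algorithmic Instantiations

### 5.1 Weight Selection

Let $P(\Gamma)$ be any penalty, possibly depending on the data, such as a multiple of the gap between the weighted source and target samples. If $\widehat\Gamma$ minimizes $\mathcal L_{S_{\mathcal T}}(h_\Gamma)+P(\Gamma)$ over $W_\kappa$, the definition of $\mathcal E_\kappa$ gives
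$$\mathcal L_{\mathcal D_{\mathcal T}}(h_{\widehat\Gamma})+P(\widehat\Gamma)\le\inf_{\Gamma\in W_\kappa}\big[\mathcal L_{\mathcal D_{\mathcal T}}(h_\Gamma)+P(\Gamma)\big]+2\mathcal E_\kappa .$$
By Theorem 4, this form of gap minimization competes with the best weights in hindsight, without a held-out sample.

### 5.2 Boosting

Let $z=(x,y)$ with $y\in\{-1,1\}$, let hypotheses take values in $[-1,1]$, and take $\ell(h,z)=(1-yh(x))/2$.

**Proposition 15.** *Let the base learner be $\beta$-stable with deficit at most $\varepsilon$, and fix $\theta>0$. With probability at least $1-\delta$, every finite convex combination $f=\sum_k\alpha_kh_{\Gamma_k}$ with $\Gamma_k\in W_\kappa$ satisfies*
$$\Pr_{\mathcal D_{\mathcal T}}[yf(x)\le0]\le\Pr_{S_{\mathcal T}}[yf(x)\le\theta]+\frac{C\,\mathfrak r(n,\kappa)}{\theta}+\sqrt{\frac{2\log(1/\delta)}{n}} .$$

The bound depends on neither the number of rounds nor the update rule. It therefore accommodates the disagreement penalties and clipping used in gapBoost.

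## 6. Conclusion

For stable learners, the negative part of the performance gap determines the worst-case price of data-dependent weights, and Corollary 9 gives that price up to constants. The lower bounds use specially constructed learners and weights, so particular algorithms may do better. We have not determined the optimal power of $\log n$ in Corollary 12, where stability is derived from the gap rather than assumed.

## Appendix A. Proof of Theoretical Results

The proof of Theorem 4 uses stability only through the weaker condition
$$|\varphi_{z,z'}(\mu)-\varphi_{z,z'}(\nu)|\le2\beta\max\{\mathrm{TV}(\mu,\nu),1/n\}\quad\text{for all }z,z',\mu,\nu. \tag{1}$$
We will also use the identity
$$\nabla(\mu,\nu)=\int\big(\ell(h_\nu,\cdot)-\ell(h_\mu,\cdot)\big)\,d(\mu-\nu). \tag{2}$$

### A.1 Resampling

**Proof of Lemma 6.** We assume only (1), with $m\le n$. This suffices, since a $\beta$-stable learner satisfies (1) for every $n$.

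Let $X_1,\dots,X_m$ be the draws, and put $\varphi=\varphi_{z,z'}$ and $t=m^{-1/2}$. Define
$$p=(1-t)\mu+t\delta_z,\qquad q=(1-t)\mu_m+t\delta_{z'} .$$
By (2),
$$-\varepsilon\le\nabla(p,q)=(1-t)\int\big(\ell(h_q,\cdot)-\ell(h_p,\cdot)\big)\,d(\mu-\mu_m)+t\big(\varphi(q)-\varphi(p)\big). \tag{3}$$

Since $p$ is deterministic, the integral of $\ell(h_p,\cdot)$ has mean zero. For the other integral, let $X'$ be a fresh draw from $\mu$, and obtain $q'$ from $q$ by replacing $X_1$ with $X'$. Exchangeability and (1) give
$$\mathbb E\int\ell(h_q,\cdot)\,d(\mu-\mu_m)=\mathbb E\,\varphi_{X',X_1}(q)=\tfrac12\,\mathbb E\big[\varphi_{X',X_1}(q)-\varphi_{X',X_1}(q')\big]\le\frac\beta m .$$

Both $\mathrm{TV}(p,\mu)$ and $\mathrm{TV}(q,\mu_m)$ are at most $t$, and $t\ge1/n$. Hence $\varphi(q)-\varphi(p)\le\varphi(\mu_m)-\varphi(\mu)+4\beta t$. Taking expectations in (3) and using $\varepsilon\le\beta/m$, we obtain
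$$\mathbb E\varphi(\mu_m)-\varphi(\mu)\ge-6\beta/\sqrt m .$$
Exchanging $z$ and $z'$ gives the corresponding upper bound, so the squared bias is at most $36\beta^2/m$.

Changing one draw changes $\varphi(\mu_m)$ by at most $2\beta/m$. The Efron–Stein inequality therefore bounds its variance by $\frac m4(2\beta/m)^2=\beta^2/m$. ∎

### A.2 Upper Bound

Two auxiliary results precede the proof of Theorem 4.

**Lemma 16.** *Let $\Gamma$ be a random probability vector on $N'$ indices, taking finitely many values, with $\|\Gamma\|_\infty\le\kappa'/N'$. Given $\Gamma$, draw $X_1,X_2,\dots$ independently from $\Gamma$. Let $I_m$ be the mutual information between $(X_1,\dots,X_m)$ and $(X_{m+1},\dots,X_{2m})$. Then*
$$\sum_{j\ge0}2^{-j}I_{2^j}\le2\log\kappa'.$$

**Proof.** Let $H_m$ be the entropy of $(X_1,\dots,X_m)$. Exchangeability gives $I_m=2H_m-H_{2m}$, so
$$\frac{I_m}{2m}=\frac{H_m}{m}-\frac{H_{2m}}{2m}.$$
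The sum over $m=1,2,4,\dots$ telescopes. Finally, $H_1\le\log N'$ and $H_m\ge H(X_1,\dots,X_m\mid\Gamma)\ge m\log(N'/\kappa')$. ∎

**Lemma 17.** *Assume (1) and deficit at most $\varepsilon$. Fix a pool of $N'$ examples, and let $W'$ be the set of its weightings with entries at most $2\kappa/N'$. Fix pairs $(z_i,z_i')_{i\le n}$ and put $\Phi(\mu)=(\varphi_{z_i,z_i'}(\mu))_{i\le n}$. For $\sigma$ uniform on $\{-1,1\}^n$,*
$$\mathbb E\sup_{\Gamma\in W'}\frac1n\langle\sigma,\Phi(\Gamma)\rangle\le C\,\mathfrak r(n,\kappa).$$

**Proof.** By (1), each coordinate of $\Phi$ varies by at most $2\beta$. The left side is therefore at most $2\beta$, which settles the case $\varepsilon>\beta$. Otherwise, set $M=\min\{n,\beta/\varepsilon\}$, with $M=n$ if $\varepsilon=0$, and $J=\lfloor\log_2M\rfloor$.

It suffices to bound $\frac1n\mathbb E\langle\sigma,U\rangle$, where $U=\Phi(\Gamma)$ and $\Gamma=\Gamma(\sigma)\in W'$ is an arbitrary selection. For a random vector $V$, write $\|V\|=(\frac1n\mathbb E\|V\|_2^2)^{1/2}$.

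*An information inequality.* If $V$ is a function of a finite-valued random variable $Y$, then
$$\frac1n\mathbb E\langle\sigma,V\rangle\le\|V\|\sqrt{\frac{2I(\sigma;Y)}{n}}. \tag{4}$$
Indeed, independence of the signs and Pinsker's inequality give
$$I(\sigma;Y)\ge\sum_iI(\sigma_i;Y)\ge\tfrac12\,\mathbb E\big\|\mathbb E[\sigma\mid Y]\big\|_2^2 ,$$
and (4) follows by Cauchy–Schwarz.

*The approximations.* Use the sequence of Lemma 16, with $\kappa'=2\kappa$. For each $j=0,\dots,J$, independently given $\sigma$, put $m=2^j$ and draw two blocks:

- a block $X^j$ of $m$ independent indices from $\Gamma$;
- a block $Y^j$ from the conditional law of $(X_{m+1},\dots,X_{2m})$ given $(X_1,\dots,X_m)=X^j$, using no other information about $\sigma$.

Then $\sigma\to X^j\to Y^j$ is a Markov chain, and $(X^j,Y^j)$ has the law of two consecutive blocks of the sequence. By data processing, $I(\sigma;Y^j)\le I_m$.

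Identify each block with its empirical measure, and put $a=7\beta$. Lemma 6, applied conditionally on $\Gamma$, gives $\|\Phi(X^j)-U\|\le a/\sqrt m$. Applying it to two consecutive blocks gives $\|\Phi(X^j)-\Phi(Y^j)\|\le2a/\sqrt m$. Thus $V_j=\Phi(Y^j)$ satisfies
$$\|V_j-U\|\le3a\,2^{-j/2}. \tag{5}$$
Let $V_{-1}$ be any fixed value of $\Phi$, let $Y^{-1}$ be constant, and set $I_{1/2}=0$. Then (5) also holds for $j=-1$.

*Chaining.* By (5), $\|V_j-V_{j-1}\|\le8a\,2^{-j/2}$. Conditional independence given $\sigma$ yields $I(\sigma;Y^j,Y^{j-1})\le I_{2^j}+I_{2^{j-1}}$. Decompose
$$U=V_{-1}+\sum_{j=0}^J(V_j-V_{j-1})+(U-V_J).$$
Applying (4) to the increments, followed by Cauchy–Schwarz and Lemma 16, gives
$$
\begin{aligned}
\frac1n\mathbb E\langle\sigma,U\rangle
&\le8a\sum_{j=0}^J\sqrt{\frac{2(I_{2^j}+I_{2^{j-1}})}{2^jn}}+3a\,2^{-J/2}\\
&\le8a\sqrt{\frac{6(J+1)\log(2\kappa)}{n}}+3a\sqrt{\frac2M}.
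\end{aligned}
$$
The result follows from $J+1\le C\log n$ and $\beta/\sqrt M\le\beta/\sqrt n+\sqrt{\beta\varepsilon}$. ∎

**Proof of Theorem 4.** Let $z_1,\dots,z_n$ be the target sample and $z_1',\dots,z_n'$ an independent copy. Pool both with the source sample. The pool has $N'=N+n\le2N$ examples, so $W_\kappa\subseteq W'$ after padding with zeros.

Let $Z=\sup_{\Gamma\in W_\kappa}(\mathcal L_{S_{\mathcal T}}-\mathcal L_{\mathcal D_{\mathcal T}})(h_\Gamma)$. For $\lambda>0$, Jensen's inequality gives
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(\lambda\sup_{\Gamma\in W'}\frac1n\sum_i\varphi_{z_i,z_i'}(\Gamma)\Big).$$
Exchanging $z_i$ and $z_i'$ preserves their joint law and the set $\{h_\Gamma:\Gamma\in W'\}$. We may therefore insert independent signs $\sigma_i$ in the sum.

Given the pool, the resulting supremum has mean at most $C\mathfrak r(n,\kappa)$ by Lemma 17. It changes by at most $2B/n$ when one sign is flipped. The exponential moment form of McDiarmid's inequality gives
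$$\mathbb Ee^{\lambda Z}\le\exp\Big(\lambda C\,\mathfrak r(n,\kappa)+\frac{\lambda^2B^2}{2n}\Big).$$
Hence $\Pr[Z>C\mathfrak r(n,\kappa)+u]\le e^{-nu^2/(2B^2)}$. The same argument applies to the opposite deviation, and a union bound finishes the proof. ∎

### A.3 Lower Bounds

We use a standard consequence of the lower tail estimates for Rademacher sums (Montgomery-Smith, 1990). If $A_1,\dots,A_Q$ are independent averages of $n$ fair bits, and $2\le Q\le e^n$, then
$$\mathbb E\max_k\big(\tfrac12-A_k\big)\ge c\sqrt{\frac{\log Q}{n}}. \tag{6}$$

**Proof of Theorem 8(a).** Put $Q=\lfloor e^{n/500}\rfloor$ and $r=\frac14\sqrt{\varepsilon/\beta}$. Let $\mathcal Z$ consist of a source copy and a target copy of $\{0,1\}^Q$, each with the uniform distribution. Take $\mathcal H=[0,r]^Q$ and
$$h_\mu(k)=\big(\mu\{\text{source }x:x_k=1\}-1+r\big)_+ .$$
The loss is zero on source examples. On a target example it is $\beta\max_kz_kh(k)$. This learner is $\beta$-stable, because each $h_\mu(k)$ is 1-Lipschitz in total variation.

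If $\mu$ gives mass $u$ to target examples, then $h_\mu(k)\le(r-u)_+$ for all $k$. Therefore
$$\mathcal L_\mu(h_\mu)\le\beta u(r-u)_+\le\beta r^2/4.$$
Since the loss is nonnegative, $\nabla\ge-\beta r^2/2\ge-\varepsilon$.

By Hoeffding's inequality, with probability at least $1-Q^2e^{-N_{\mathcal S}/200}\ge\frac12$, the following hold for all $k\ne k'$:

- at least $0.45N_{\mathcal S}$ source examples have $x_k=1$;
- at most $0.3N_{\mathcal S}$ source examples have $x_k=x_{k'}=1$.

On this event, let $\Gamma^k$ be uniform on the source examples with $x_k=1$. Its entries are at most $8/N$. The hypothesis $h_{\Gamma^k}$ equals $r$ at $k$, and it vanishes elsewhere because $2/3\le1-r$. Its target loss is thus $\beta rz_k$. The target sample is independent of the event, so (6) gives $\mathbb E\,\mathcal E_\kappa\ge c\beta r$. ∎

For part (b), the hypothesis will store one codeword at each of $J$ scales. With a Euclidean regularizer, a small change in the weights could move all scales at once, and the stability constant would grow with $J$. The next regularizer prevents this: whenever one scale is away from its codewords, the finer scales become harder to move.

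**Lemma 18.** *For $j=1,\dots,J$, let $\mathcal C_j$ be a nonempty finite set of unit vectors in a Euclidean space, with pairwise inner products at most $3/4$. Let $r_1>0$ and $r_{j+1}=r_j/4$. Put*
$$\mathcal H=\{(h_j)_{j\le J}:\|h_j\|_2\le r_j\},\qquad \|h\|_\Sigma=\sum_j\|h_j\|_2 .$$
*There are a universal constant $\Lambda\ge1$ and a $C^1$ function $\mathcal R$ with the following properties:*

1. *$\mathcal R$ is $\frac18$-strongly convex on $\mathcal H$ with respect to $\|\cdot\|_\Sigma$.*
2. *Its gradient equals $2\Lambda h$ at every $h=(r_jw_j)_j$ with $w_j\in\mathcal C_j$.*

**Proof.** Fix a nondecreasing $\psi:[0,\infty)\to[0,1]$ that is $C^2$ on $(0,\infty)$, equals $s^{3/2}$ on $[0,\frac18]$, and is constant on $[\frac14,\infty)$. Put $\tau_j(x)=\psi(\operatorname{dist}(x,\mathcal C_j))$.

Distinct codewords are more than $\frac12$ apart. Thus $\tau_j$ is $C^1$, is $C^2$ off $\mathcal C_j$, and vanishes together with its gradient on $\mathcal C_j$. The Hessian of the radial function has eigenvalues $\psi''(s)$ and $\psi'(s)/s$. Hence, for a universal $C_1\ge1$,
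$$\|D\tau_j\|_2\le C_1,\qquad D^2\tau_j\succeq\big(\tfrac34\tau_j^{-1/3}-C_1\big)I\quad\text{off }\mathcal C_j .$$

Set $\Lambda=3C_1$ and define
$$t_k=\tau_k(h_k/r_k),\qquad P_k=r_k^2+\sum_{j>k}2^{j-k}\|h_j\|_2^2,\qquad \mathcal R(h)=\Lambda\sum_j\|h_j\|_2^2+\sum_kt_kP_k .$$
Property 2 is immediate.

For Property 1, differentiate along a segment in $\mathcal H$ with direction $v$. If $v_k=0$, then $t_k$ is constant, and terms containing $v_k$ are omitted below. Otherwise, $h_k/r_k$ is a codeword at only finitely many points. Away from these points, using $r_k^2\le P_k\le2r_k^2$, we have
$$
\begin{aligned}
t_k''P_k&\ge\big(\tfrac34t_k^{-1/3}-2C_1\big)\|v_k\|_2^2,\\
|2t_k'P_k'|&\le4C_1\sum_{j>k}2^{-(j-k)}\|v_k\|_2\|v_j\|_2,\\
t_kP_k''&=2t_k\sum_{j>k}2^{j-k}\|v_j\|_2^2 .
\end{aligned}
$$
By Cauchy–Schwarz, the middle terms sum to at most $4C_1\sum_j\|v_j\|_2^2$. Consequently,
$$\mathcal R''\ge\sum_j\omega_j\|v_j\|_2^2,\qquad \omega_j=\tfrac34t_j^{-1/3}+2G_j,\qquad G_j=\sum_{k<j}2^{j-k}t_k .$$

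We claim that $\sum_j1/\omega_j\le8$, where $1/\omega_j=0$ if $t_j=0$. Note that $G_1=0$ and $G_{j+1}\ge2G_j$. Let $i$ be the largest index with $G_i<1$. For $j>i$ we have $\omega_j\ge2^{j-i}$, and for $j\le i$ we have $t_j\le2^{-(i-j)}$. Therefore
$$\sum_j\frac1{\omega_j}\le1+\frac43\sum_{k\ge0}2^{-k/3}\le8 .$$
Cauchy–Schwarz now gives $\mathcal R''\ge\|v\|_\Sigma^2/8$. Since $\mathcal R'$ is continuous and there are finitely many exceptional points, strong convexity follows. ∎

**Proof of Theorem 8(b).** By scaling the loss and the regularizer, we may take $\beta=1$.

*Parameters.* Put
$$J_0=\Big\lfloor\frac{\log_2n}{40}\Big\rfloor,\qquad L=\big\lfloor\log_2\min\{\kappa/4,N_{\mathcal S}^{1/8}\}\big\rfloor .$$
Since $8\le\kappa\le2N_{\mathcal S}$ and $n$ is large, $L\ge\max\{1,c\log\kappa\}$. Choose $J,g,q$ as follows:

- If $L\ge J_0$, take $J=J_0$, $g=1$ and $q=2^{\lfloor L/J\rfloor-1}$.
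- If $L<J_0$, take $q=1$, let $g$ be the largest odd integer not exceeding $J_0/L$, and take $J=gL$.

In both cases $g$ is odd, $g$ divides $J$, and $J_0/3\le J\le J_0$. The number $\kappa_0=q^J2^{J/g}$ satisfies
$$2^{L/2}\le\kappa_0\le2^L,\qquad \log\kappa_0=(J/g)\log(2q). \tag{7}$$

*Codes.* Put $d_j=\lceil\sqrt n\rceil16^j$. The Gilbert–Varshamov bound gives a code $\mathcal C_j$ of length $d_j$ over the alphabet $\{-1,1\}\times[q]$, with relative distance at least $1/4$, such that
$$\tfrac16d_j\log(2q)\le\log|\mathcal C_j|\le d_j\log(2q)\le n .$$
The last inequality uses $d_J\le2n^{5/8}$ and $\log(2q)\le\log\kappa\le n^{1/4}$. Identify a word $(s_a,\pi_a)_{a\in\mathbb Z_{d_j}}$ with the unit vector $d_j^{-1/2}\sum_as_ae_{a,\pi_a}$. Distinct codewords then have inner product at most $3/4$.

For independent fair signs $\sigma_i$, let $b=\frac1g\mathbb E|\sigma_1+\dots+\sigma_g|$. Khintchine's inequality gives $b\ge(3g)^{-1/2}$. Apply Lemma 18 with
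$$r_j=\frac{b}{32\Lambda\sqrt{d_j}} .$$

*The learning problem.* A source example is a uniformly random *type* $(a,s,\pi)\in\mathbb Z_{d_J}\times\{-1,1\}^J\times[q]^J$. Its features are $x_j=s_je_{a\bmod d_j,\,\pi_j}$, and its loss is
$$\ell(h,x)=\sum_j\big(r_j-\langle x_j,h_j\rangle\big).$$
A target example consists of independent fair bits $z_{j,w}$, for $j\le J$ and $w\in\mathcal C_j$. Its loss is
$$\ell(h,z)=\sum_j\max_{w\in\mathcal C_j}z_{j,w}\big(\langle w,h_j\rangle-\tfrac34r_j\big)_+ .$$
Both losses are convex and 1-Lipschitz for $\|\cdot\|_\Sigma$. They take values in $[0,2\sum_jr_j]\subseteq[0,n^{-1/4}]$.

Let $h_\mu$ minimize $\mathcal L_\mu+16\mathcal R$ over $\mathcal H$. Strong convexity and (2) give
$$2\|h_\mu-h_\nu\|_\Sigma^2\le\nabla(\mu,\nu)\le2\,\mathrm{TV}(\mu,\nu)\,\|h_\mu-h_\nu\|_\Sigma .$$
Thus the learner is 1-stable and its gap is nonnegative.

*The weights can select any tuple of codewords.* Fix $w=(w_j)_j\in\prod_j\mathcal C_j$, and let $(s_a^j,\pi_a^j)$ be the letter of $w_j$ at position $a\bmod d_j$. Partition the scales into groups of size $g$. Let $T_w$ be the set of types satisfying
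$$\pi_j=\pi_a^j\ \text{ for all }j,\qquad \sum_{j\in A}s_js_a^j>0\ \text{ for every group }A .$$
For each $a$, these conditions hold for exactly a $1/\kappa_0$ fraction of the pairs $(s,\pi)$. Under the uniform distribution on $T_w$, the position $a$ is therefore uniform, and symmetry gives $\mathbb E[s_js_a^j\mid a]=b$. It follows that
$$\mathbb E\,x_j=\frac{b\,w_j}{\sqrt{d_j}}=32\Lambda r_jw_j .$$
By Lemma 18, the gradient of the training objective vanishes at $(r_jw_j)_j$. This point is the learner's output on that distribution.

The total number of types is $T=d_J(2q)^J\le2N_{\mathcal S}^{3/4}$. By Chernoff's bound, with probability at least $1-Te^{-N_{\mathcal S}/(8T)}\ge\frac12$, every type occurs at least $N_{\mathcal S}/(2T)$ times in the source sample. On this event, divide the mass $\kappa_0/T$ of each type in $T_w$ equally among its copies. The resulting weights are at most
$$2\kappa_0/N_{\mathcal S}\le4\kappa_0/N\le\kappa/N .$$
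So every tuple $w$ is selected by some $\Gamma\in W_\kappa$.

*The generalization error.* The target loss of $(r_jw_j)_j$ is $\frac14\sum_jr_jz_{j,w_j}$. The codewords can be chosen separately at each scale. Using the independence of the two samples, then (6) and (7), we conclude that
$$\mathbb E\,\mathcal E_\kappa\ge c\sum_jr_j\sqrt{\frac{d_j\log(2q)}{n}}\ge cJ\sqrt{\frac{\log(2q)}{gn}}=c\sqrt{\frac{J\log\kappa_0}{n}}\ge c\sqrt{\frac{\log n\,\log\kappa}{n}} .\qquad∎$$

### A.4 Stability from the Gap

**Proof of Lemma 11.** Write $\ell_\mu=\ell(h_\mu,\cdot)$ and $\varphi=\varphi_{z,z'}$. Let $x=(p_0+p_1)/2$ be the midpoint of two weighted samples. For any third sample $y$, expanding (2) gives
$$\int\Big(\frac{\ell_{p_0}+\ell_{p_1}}2-\ell_x\Big)d(y-x)=\frac12\sum_{i=0}^1\big[\nabla(p_i,y)-\nabla(p_i,x)\big]-\nabla(x,y).$$

Suppose that $\mathrm{TV}(p_0,p_1)\le2s$ with $0<s\le\frac12$, and take $y=(1-s)x+s\delta_z$. Then $\mathrm{TV}(p_i,x)\le s$, $\mathrm{TV}(x,y)\le s$ and $\mathrm{TV}(p_i,y)\le2s$. The right side is therefore at most $6\beta s^2$ in absolute value. Subtracting the same identity for $z'$ and dividing by $s$ yields
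$$\Big|\frac{\varphi(p_0)+\varphi(p_1)}2-\varphi(x)\Big|\le12\beta s. \tag{8}$$

Write $\mu=(1-t)\xi+t\mu'$ and $\nu=(1-t)\xi+t\nu'$ for probability measures $\xi,\mu',\nu'$. Define $f(s)=\varphi((1-s)\xi+s\mu')-\varphi(\xi)$. By (8),
$$\Big|\frac{f(2s)}{2s}-\frac{f(s)}s\Big|\le12\beta\qquad(0<s\le\tfrac12).$$
After $\lfloor\log_2(1/t)\rfloor$ doublings, $t$ reaches $(\frac12,1]$, where $|f(s)|/s\le4B$. Hence $|\varphi(\mu)-\varphi(\xi)|\le t(4B+12\beta\log_2(1/t))$. The same bound holds for $\nu$. ∎

**Proof of Corollary 12.** The function $t\log_2(e/t)$ is increasing on $(0,1]$. Lemma 11 therefore implies (1) with $\beta$ replaced by $4B+12\beta\log_2(en)$. The proof of Theorem 4 applies with this constant and $\varepsilon=0$. ∎

### A.5 Task Weighting and Boosting

**Proof of Corollary 14.** Here $N=Kn$, and every example has weight at most $1/n=K/N$. Apply Theorem 4 with task $j$ as the target, $\kappa=K$, and failure probability $\delta/K$. Then take a union bound over $j$. ∎

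**Proof of Proposition 15.** Let $\chi(u)=\min\{1,(1-u/\theta)_+\}$. Repeat the symmetrization and concentration argument of Theorem 4 for the functions $\chi(yf(x))$, with $f$ in the convex hull of $\{h_\Gamma:\Gamma\in W'\}$. Since these functions lie in $[0,1]$, it remains to bound their Rademacher average on any $n$ points by $C\mathfrak r(n,\kappa)/\theta$.

By contraction, invariance under convex hulls, and the identity $yh(x)=1-2\ell(h,z)$, that average is at most
$$\frac2\theta\,\mathbb E\sup_{\Gamma\in W'}\frac1n\sum_i\sigma_i\ell(h_\Gamma,z_i).$$
Write $\ell(h_\Gamma,z_i)=\varphi_{z_i,z_1}(\Gamma)+\ell(h_\Gamma,z_1)$. Lemma 17 bounds the contribution of the first term. The second varies by at most $\beta$ over $\Gamma$, so it contributes at most $\beta/\sqrt n$ to the expectation. Finally, use $\mathbf 1_{u\le0}\le\chi(u)\le\mathbf 1_{u\le\theta}$. ∎
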